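\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\au}{\alpha^{(1)}}
\newcommand{\al}{\alpha^{(2)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\overset{p}{\to}}

\begin{document}

\title{Explosion Times of Poisson Threshold Network GARCH Models\\ with a Stable Lower Regime and an Explosive Upper Regime}
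\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how long a Poisson threshold network GARCH process on $N$ nodes stays at a low level when its lower regime is stable and its upper regime is explosive. On every finite undirected network the process eventually diverges. If the degrees are comparable and the threshold is sufficiently large, the logarithm of the explosion time lies between two deterministic quantities, apart from constants and logarithmic corrections. These are the smallest single-node shocks that survive in a slightly strengthened and a slightly weakened noiseless recursion. For $d$-regular networks with $d\ge3$ and asymptotically optimal spectral gap, including random regular networks, we find the exact exponent. If the upper regime has spectral radius below one on $\ell^2$ of the $d$-regular tree, and the threshold is sufficiently large, the explosion time is $\exp(N^{\kappa_*+o_p(1)})$, where $\kappa_*\in(1/2,1)$ solves an explicit equation. No sequence of $d$-regular networks has a larger exponent. If that spectral radius exceeds one, the explosion time is bounded in probability.
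\end{abstract}

{\small\textbf{Keywords}: Count time series, threshold GARCH, network structure, explosive regime, metastability, Ramanujan graph.

\medskip
\textbf{MSC 2020 Subject Classification}: Primary 62M10, 60K35; Secondary 60J05, 05C48.}

\section{Introduction}

Counts of infections, accidents or online messages are often recorded at the nodes of a network, and a large count may reinforce itself more strongly than a small one. The basic model for self-reinforcing counts is the Poisson INGARCH model \citep{ferland2006,fokianos2009}. \citet{pan2024} added both a network and a threshold to it. In their Poisson threshold network GARCH (PTNGARCH) model, the count $y_{it}$ of node $i$ is conditionally Poisson with mean
\begin{equation}\label{model}
\lambda_{it}=\omega+\Big(\au 1_{\{y_{i,t-1}\ge r\}}+\al 1_{\{y_{i,t-1}<r\}}\Big)y_{i,t-1}+\xi\sum_{j=1}^N w_{ij}y_{j,t-1}+\beta\lambda_{i,t-1},
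\end{equation}
where $(w_{ij})$ is the row-normalized adjacency matrix. The upper and lower regimes have persistence
\[
\gamma_1=\au+\xi+\beta\qquad\text{and}\qquad\gamma_2=\al+\xi+\beta .
\]

The available theory concerns the stable case. \citet{pan2024} work under a contraction condition which implies $\max\{\gamma_1,\gamma_2\}<1$. \citet{armillotta2023,armillotta2024} also use contraction to obtain stationarity of count network autoregressions with increasing dimension. The mean-field approximations of \citet{khabou2026} on dense block networks hold over long horizons under stability assumptions of the same type. For a single series, \citet{douc2013} and \citet{wang2014} showed that the \emph{lower} regime may be explosive if the upper one is stable.

We study the opposite case, $\gamma_2<1<\gamma_1$. There is then no stationary solution. However, the explosive coefficient acts only where counts are high, and a large network can disperse a burst until it falls below the threshold. It is therefore natural to ask \emph{how long the process takes to explode, and how this time depends on the network}. The question needs both ingredients of \eqref{model}, and we know of no earlier treatment. It also matters for inference with large $N$ and $T$, because it determines whether an explosive model can produce a long sample with no visible growth. Our contributions are the following.
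\begin{enumerate}
\item For undirected networks with comparable degrees and sufficiently large $r$, we reduce the question to a deterministic one. The logarithm of the explosion time is bounded on both sides by critical sizes of a shock at one node, up to constants, logarithmic corrections and a small perturbation of the coefficients.
\item For $d$-regular networks with asymptotically optimal spectral gap, we find the exact exponent. If $\au+\beta+2\xi\sqrt{d-1}/d<1$ and $r$ is sufficiently large, the explosion time is $\exp(N^{\kappa_*+o_p(1)})$, where $\kappa_*\in(1/2,1)$ solves
\[
\au+\beta+\xi\,\frac{(d-1)^{\kappa_*}+(d-1)^{1-\kappa_*}}{d}=1 .
\]
The exponent does not depend on $\omega$, $\al$ or $r$, and it is the largest possible among $d$-regular networks.
\item If $\au+\beta+2\xi\sqrt{d-1}/d>1$, the explosion time on $d$-regular networks is $O_p(1)$ for every $r$. Thus the exponent in the second result decreases to $1/2$ at the boundary, and just beyond it the delay disappears.
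\end{enumerate}

The closest results come from interacting particle systems. The supercritical contact process on a random regular graph survives for a time exponential in $N$ \citep{mourrat2016,lalley2017}. Our time scale is only stretched exponential because counts are unbounded, so that one node can hold a shock that reaches the whole network. The parameter range in the second result is analogous to the phase of global survival with local extinction for branching random walk on a tree \citep{pemantle2001}. Stability of tree-like graphs against sparse random seeds is known for bootstrap percolation \citep{balogh2006}. Our deterministic recursion is a network version of the one in \citet{collet1984} and \citet{derrida2014}. The proofs use the concentration inequality of \citet{talagrand1991} and \citet{maurey1991}, and $\ell^p$ estimates for non-backtracking walks of the kind found in \citet{lubetzky2016} and \citet{kamber2019}.

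Section \ref{sec_model} sets up the model and treats fixed $N$. Section \ref{sec_general} gives the bounds for general networks, and Section \ref{sec_regular} gives the exact exponent for regular networks. Section \ref{sec_examples} works through three network structures, and Section \ref{sec_conclusion} concludes. The proofs are in the appendix.

\section{Model setting and explosion over time}\label{sec_model}

A network is an undirected graph on $N\ge3$ nodes without loops, multiple edges or isolated nodes. It has adjacency matrix $A=(a_{ij})$, degrees $d_i=\sum_j a_{ij}$ and weight matrix $W=(w_{ij})=(a_{ij}/d_i)$. Let $\{N_{it}(\cdot)\}$ be independent Poisson processes of unit rate, and let $y_{it}=N_{it}(\lambda_{it})$ with $\lambda_{it}$ given by \eqref{model}. The threshold $r$ is a positive integer. Write $\Lambda_t=(\lambda_{1t},\dots,\lambda_{Nt})'$ and $\bar\lambda_t=N^{-1}\sum_i\lambda_{it}$. Unless stated otherwise, the process starts at $\Lambda_0=\omega\vone_N$. The linear part of the upper regime is
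\[
Q=(\au+\beta)I_N+\xi W,
\]
whose rows sum to $\gamma_1$. The following assumption is in force throughout.

\begin{assumption}\label{ass_regimes}
The coefficients $\theta=(\omega,\au,\al,\xi,\beta)'$ are non-negative, $\omega>0$, $\xi>0$, and $\gamma_2<1<\gamma_1$. Neither $\theta$ nor $r$ depends on $N$.
\end{assumption}

In particular $\au>\al\ge0$. For fixed $N$ the long-run behaviour is elementary.

\begin{theorem}\label{thm_fixed}
For every network, every $r$ and every initial value, $t^{-1}\log\bar\lambda_t\to\log\gamma_1$ almost surely. In particular, there is no stationary solution.
\end{theorem}

We measure the onset of the explosion by
\[
\tau_N=\min\{t\ge0:\bar\lambda_t\ge r\},\qquad
\tau_N^*=\min\{t\ge0:\bar\lambda_s\ge r\text{ for all }s\ge t\}.
\]
These are the first and the final passage of the average intensity above the threshold, and $\tau_N\le\tau_N^*<\infty$ almost surely. We prove lower bounds for $\tau_N$ and upper bounds for $\tau_N^*$, so each result applies to both.

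\section{Explosion time on general networks}\label{sec_general}

For $c>1/\gamma_1$, define the \textbf{skeleton}
\begin{equation}\label{skeleton}
F_c(x)=(cQx-\vone_N)_+,\qquad x\in[0,\infty)^N .
\end{equation}
Here $x$ represents the excess of the intensities over a base level. The upper regime spreads the excess, and the lower regime absorbs a fixed amount at each node. Let $\ve_j$ be the $j$-th unit vector. The \textbf{critical shock} is
\[
M_N(c)=\inf\{M>0:\text{ for some } j,\ F_c^n(M\ve_j)\ne0\text{ for all }n\ge0\},
\]
where $F_c^n$ is the $n$-th iterate. It is non-increasing in $c$ and does not involve $\omega$, $\al$ or $r$.

\begin{assumption}\label{ass_degree}
There is a constant $\Delta$, independent of $N$, such that $\max_i d_i\le\Delta\min_i d_i$.
\end{assumption}

The degrees themselves may be bounded or may grow with $N$.

\begin{theorem}\label{thm_general}
Let $\eps>0$ satisfy $(1-\eps)\gamma_1>1$.
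\begin{itemize}
\item[(a)] For every $r$ there is $C=C(\theta,r,\eps)$ such that, on every network,
\[
\Prob\big\{\log\tau_N^*\le C\,M_N(1-\eps)(\log N)^2\big\}\ge1-2/N .
\]
\item[(b)] There are $r_0$ and $C$, depending only on $(\theta,\eps,\Delta)$, such that for $r\ge r_0$, every network satisfying Assumption \ref{ass_degree} and every $T\ge1$,
\[
\Prob\{\tau_N\le T\}\le2T\exp\big\{(\log N)^C-M_N(1+\eps)/C\big\}.
\]
\end{itemize}
\end{theorem}

Part (a) comes from waiting for one exceptionally large count. Part (b) is the harder direction. It shows that fluctuations spread over many nodes and times cannot bring about the explosion on a shorter scale, although their total size per period is of order $N$ and the critical shock may be much smaller.

\begin{remark}
Under Assumption \ref{ass_degree}, suppose that $\log M_N(c)/\log N\to\kappa(c)$ for $c$ near $1$, that $\kappa$ is continuous at $1$, and that $\kappa(1)>0$. For each $\delta>0$ and all sufficiently large $r$, Theorem \ref{thm_general} then gives
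\[
\Prob\big\{\exp(N^{\kappa(1)-\delta})\le\tau_N\le\tau_N^*\le\exp(N^{\kappa(1)+\delta})\big\}\to1 .
\]
\end{remark}

Two simple estimates of the critical shock are often enough. For a non-empty set $U$ of nodes, let $\phi(U)=\sum_{i\in U,\,j\notin U}a_{ij}/\sum_{i\in U}d_i$. Lemma \ref{lma_skeleton} shows that
\begin{equation}\label{shock_bounds}
\frac{\min_i d_i}{c\xi}\le M_N(c)\le\frac{|U|}{c\{\gamma_1-\xi\phi(U)\}-1}.
\end{equation}
The lower bound requires $c(\au+\beta)\le1$, and the upper bound requires a positive denominator.

\section{Exact exponent on regular networks with \texorpdfstring{$N\to\infty$}{N large}}\label{sec_regular}

On a sparse expander, \eqref{shock_bounds} may only place $M_N(c)$ between a constant and a multiple of $N$. To go further, let all degrees equal a fixed $d\ge3$. Put $q=d-1$ and
\[
\chi(\kappa)=\au+\beta+\xi\,\frac{q^{\kappa}+q^{1-\kappa}}{d},\qquad \frac12\le\kappa\le1 .
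\]
This function increases strictly from $\chi(1/2)=\au+\beta+2\xi\sqrt q/d$ to $\chi(1)=\gamma_1$. If $\chi(1/2)<1$, there is a unique $\kappa_*\in(1/2,1)$ with $\chi(\kappa_*)=1$. Let $\Pi=N^{-1}\vone_N\vone_N'$.

\begin{assumption}\label{ass_gap}
The networks are $d$-regular, and $\limsup_{N\to\infty}\|W-\Pi\|_2\le2\sqrt q/d$, where $\|\cdot\|_2$ is the spectral norm.
\end{assumption}

Connected non-bipartite Ramanujan graphs satisfy this assumption by definition. Uniformly random $d$-regular graphs satisfy it in probability \citep{friedman2008}.

\begin{theorem}\label{thm_regular}
Consider any sequence of $d$-regular networks with $N\to\infty$.
\begin{itemize}
\item[(a)] If $\chi(1/2)>1$, then $\tau_N^*=O_p(1)$ for every $r$.
\item[(b)] If $\chi(1/2)<1$, then $\Prob\{\tau_N^*\le\exp(N^\kappa)\}\to1$ for every $r$ and every $\kappa>\kappa_*$.
\item[(c)] If $\chi(1/2)<1$ and Assumption \ref{ass_gap} holds, there is $r_0=r_0(\theta,d)$ such that, for every fixed $r\ge r_0$,
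\[
\frac{\log\log\tau_N}{\log N}\convp\kappa_*\qquad\text{and}\qquad\frac{\log\log\tau_N^*}{\log N}\convp\kappa_* .
\]
\end{itemize}
\end{theorem}

Part (c) does not follow from Theorem \ref{thm_general}(b), in which $r_0$ depends on $\eps$. To obtain the exact exponent at a fixed threshold, we control large excursions in $\ell^p$ and moderate ones in $\ell^2$.

\begin{remark}
The exponent has a simple interpretation. The number $\chi(1/p)$ is the growth rate of the upper regime on $\ell^p$ of the $d$-regular tree. At $p=1/\kappa_*$, a spreading shock roughly preserves its $\ell^p$ norm. A shock $M\ve_j$ has norm $M$, whereas an excess of order one at every node has norm of order $N^{1/p}$. This suggests a critical shock of size $N^{\kappa_*}$.

Looking for the smallest linearly unstable subnetwork would give a different answer. Under Assumption \ref{ass_gap}, the restriction of $Q$ to a set $U$ has spectral radius at most $\chi(1/2)+\xi|U|/N+o(1)$. In case (c), every unstable subnetwork therefore has order $N$ nodes, yet the explosion time is $\exp\{o_p(N)\}$.
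\end{remark}

\begin{remark}
In case (c), let the sample size $T$ be any power of $N$. With probability tending to one, the average intensity stays below $r$ throughout the sample, although the model has no stationary solution. Absence of growth in a long panel therefore does not establish $\gamma_1<1$. Some lower bound on $r$ is needed for this: when $r=1$ the model is linear, and $\bar\lambda_t\convp\omega(\gamma_1^{t+1}-1)/(\gamma_1-1)$ for each fixed $t$.
\end{remark}

\section{Examples of network structures}\label{sec_examples}

The first two structures are used in the simulations of \citet{pan2024}. For these we assume $\au+\beta<1$ and fix a small $\eps$ in Theorem \ref{thm_general}.

\begin{example}\label{ex_band}
\textbf{(D-neighbourhood network)} Join $i$ and $j$ when $0<|i-j|\le D$, where $D<N$. The degrees lie between $D$ and $2D$, and the first $\min\{N,kD\}$ nodes form a set with $\phi(U)\le1/k$. Taking $k$ to be a large constant in \eqref{shock_bounds} gives $M_N(1\pm\eps)\asymp D$. If $D\asymp N^\kappa$ with $0<\kappa\le1$, the explosion time is $\exp(N^{\kappa+o_p(1)})$ for every sufficiently large fixed $r$.
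\end{example}

\begin{example}\label{ex_block}
\textbf{(Network with K blocks)} Assign the nodes independently and uniformly to $K\asymp N^{1-\kappa}$ blocks, where $0<\kappa\le1$. Join pairs independently, with probability $0.5$ within a block and $0.001/N$ between blocks. By Chernoff bounds, with probability tending to one, all block sizes and degrees are of order $N^\kappa$ and no node has more than $\log N$ edges leaving its block. Taking $U$ to be a block gives $M_N(1\pm\eps)\asymp N^\kappa$. The explosion time is again $\exp(N^{\kappa+o_p(1)})$ for every sufficiently large fixed $r$.
\end{example}

\begin{example}\label{ex_random}
\textbf{(Random regular network)} Take $(\au,\al,\xi,\beta)=(0.5,0.2,0.5,0.1)$, so that $\gamma_1=1.1$ and $\gamma_2=0.8$. For $d=3,4$ the explosion time is $O_p(1)$, and $d=5$ lies on the boundary $\chi(1/2)=1$. For $d\ge6$ and sufficiently large $r$, Theorem \ref{thm_regular}(c) applies with
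\[
\kappa_*=\frac{\log\big(0.4d+\sqrt{0.16d^2-d+1}\big)}{\log(d-1)} .
\]
Some values are shown below.
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$d$ & 6 & 10 & 20 & 50\\
\hline
$\kappa_*$ & 0.74 & 0.86 & 0.91 & 0.94\\
\hline
\end{tabular}
\end{center}
On this scale, ten random neighbours per node delay the explosion as much as about $N^{0.86}$ neighbours per node do in Examples \ref{ex_band} and \ref{ex_block}.
\end{example}

\section{Conclusion}\label{sec_conclusion}

With a stable lower regime and a sufficiently high threshold, an explosive PTNGARCH process can remain at a low level for much longer than any power of the network dimension. On undirected networks with comparable degrees, the delay is bounded on both sides in terms of a deterministic critical shock. On regular networks with asymptotically optimal spectral gap and $\chi(1/2)<1$, its exponent is explicit. We have not treated the boundary cases $\gamma_1=1$ and $\chi(1/2)=1$, directed networks, or lower bounds for very unequal degrees. The value of $r_0$ given by the proofs is not optimal.

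\appendix
\section{Proofs of theoretical results}

Inequalities, positive parts and powers of vectors are taken coordinatewise. Adding a scalar to a vector means adding it to each coordinate, and $\bar x=N^{-1}\sum_i x_i$. The constant $C$ may change between occurrences and does not depend on $N$ or the network. We put $\pi_i=d_i/\sum_jd_j$, so that $\pi'Q=\gamma_1\pi'$.

For $\delta\in(0,1]$, define the non-negative variables
\[
m_{it}^{\pm}=\sup_{x\ge0}\big\{\pm(N_{it}(x)-x)-\delta x\big\}.
\]
The processes $\exp\{\pm\delta N_{it}(x)-(e^{\pm\delta}-1)x\}$ are martingales in $x$ with mean one, and $e^{\pm\delta}-1\le\pm\delta+\delta^2$. The maximal inequality gives
\begin{equation}\label{noise_tail}
\Prob\{m_{it}^{\pm}>u\}\le e^{-\delta u},\qquad u\ge0 .
\end{equation}
After enlarging the probability space, we may therefore choose IID standard exponential variables $\eta_{it}$ with $\delta m_{it}^+\le\eta_{it}$. The corresponding vectors at time $t$ are $m_t^\pm$ and $\eta_t$.

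\begin{lemma}\label{lma_compare}
Let $\delta\in(0,1]$ and $b,B\ge0$. Put $s_t=(\eta_t-b)_+/\delta$ and $v_t=(\Lambda_t-B)_+$.
\begin{itemize}
\item[(a)] $\Lambda_{t+1}\ge(1-\delta)Q\Lambda_t-Qm_t^--\au r$.
\item[(b)] $\Lambda_{t+1}\le(1+\delta)Q(v_t+s_t)+\omega+\gamma_1(2B+b/\delta)$.
\item[(c)] If $(1+\delta)\gamma_2<1$, one can choose $B\ge\omega$ and $r_1$, depending only on $(\theta,\delta,b)$, such that for $r\ge r_1$,
\[
\Lambda_{t+1}-B\le(1+\delta)^2Q(v_t+s_t)-2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(y)=(\au1_{\{y\ge r\}}+\al1_{\{y<r\}})y$, so that $\au(y-r)\le\psi(y)\le\au y$. Both $y_{it}$ and $\lambda_{it}$ are at least $(1-\delta)\lambda_{it}-m_{it}^-$, which gives (a). Both are at most $B'+u_i$, where
\[
B'=(1+\delta)B+b/\delta,\qquad u=(1+\delta)(v_t+s_t).
\]
This gives (b).

For (c), choose $B$ so large that $\omega+\gamma_2B'\le B-2$, and put $r_1=(1+1/\delta)B'$. If $y_{it}<r$, then $\psi(y_{it})\le\al B'+\au u_i$. If $y_{it}\ge r\ge r_1$, then $u_i\ge B'/\delta$, so $y_{it}\le(1+\delta)u_i$. In both cases $\psi(y_{it})\le\al B'+(1+\delta)\au u_i$. Hence $\Lambda_{t+1}\le\omega+\gamma_2B'+(1+\delta)Qu$.
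\end{proof}

We use the following inequality of \citet{talagrand1991}, in the form obtained by \citet{maurey1991}. There is a universal $c_0>0$ such that, if $\eta$ has $N$ IID standard exponential coordinates and $\cA\subset\mathbb R^N$ is a non-empty Borel set, then
\begin{equation}\label{maurey}
\Prob\{\eta\in\cA\}\;\E\exp\Big\{c_0\inf_{a\in\cA}\sum_{i=1}^N\min\big(|\eta_i-a_i|,|\eta_i-a_i|^2\big)\Big\}\le1 .
\end{equation}

\begin{lemma}\label{lma_conc}
Suppose $\Prob\{\eta\in\cA\}\ge1/2$, $h\in(0,1]$ and $u>0$. With probability at least $1-2e^{-c_0hu}$, there are $a\in\cA$ and $z\ge0$ such that $\eta\le a+h+z$ and $\|z\|_1<u$.
\end{lemma}

\begin{proof}
For real $x$ we have $\min(|x|,x^2)\ge h(x-h)_+$. By \eqref{maurey} and Markov's inequality, $\inf_{a\in\cA}\|(\eta-a-h)_+\|_1<u$ with the stated probability. Take $z=(\eta-a-h)_+$ for a suitable $a$.
\end{proof}

Let $\cK_c=\{x\ge0:F_c^n(x)=0\text{ for some }n\}$.

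\begin{lemma}\label{lma_skeleton}
Let $c\gamma_1>1$.
\begin{itemize}
\item[(a)] The set $\cK_c$ is convex, and $F_c(\cK_c)\subset\cK_c$. If $0\le x'\le x\in\cK_c$, then $x'\in\cK_c$. Every $z\ge0$ with $\|z\|_1<M_N(c)$ belongs to $\cK_c$.
\item[(b)] Under Assumption \ref{ass_degree}, $\bar x<\Delta/(c\gamma_1-1)$ for all $x\in\cK_c$.
\item[(c)] $F_c^n(x)\ge(cQ)^nx-(c\gamma_1)^n/(c\gamma_1-1)$.
\item[(d)] The bounds \eqref{shock_bounds} hold under the conditions stated there. Moreover,
\[
1/(c\gamma_1)\le M_N(c)\le N/(c\gamma_1-1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The coordinates of $F_c$ are non-negative, convex and non-decreasing, and so are those of $F_c^n$. Since $F_c(0)=0$, the sets $\{F_c^n=0\}$ are convex and increase with $n$. This gives the first three assertions. For the last, a non-zero $z\ge0$ is a convex combination of the vectors $\|z\|_1\ve_j$.

(b) We have $\pi'F_c(x)\ge c\gamma_1\pi'x-1$. Thus $F_c$ preserves the inequality $\pi'x\ge1/(c\gamma_1-1)$, which must therefore fail on $\cK_c$. Also $\bar x\le\Delta\pi'x$.

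(c) Iterate $F_c(x)\ge cQx-1$.

(d) If $c(\au+\beta)\le1$ and $M\le\min_id_i/(c\xi)$, then $F_c(M\ve_j)\le(M-1)_+\ve_j$. This proves the lower bound in \eqref{shock_bounds}.

The restriction of $Q$ to $U$ is self-adjoint with respect to the weights $d_i$, and its Rayleigh quotient at the constant vector is $\gamma_1-\xi\phi(U)$. Its Perron root $\mu$ is at least this large. Let $u\ge0$ be a corresponding left eigenvector, extended by zero outside $U$ and scaled so that $\max_iu_i=u_j=1$. Then $u'F_c(x)\ge c\mu\,u'x-|U|$. The orbit of $\{|U|/(c\mu-1)\}\ve_j$ therefore never reaches zero, which proves the upper bound. The last display follows by taking $U$ to be the set of all nodes, and from $F_c(\ve_j/(c\gamma_1))=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_fixed}}

It suffices to treat $z_t=\pi'\Lambda_t$ with a deterministic initial value. Since $\E z_{t+1}\le\omega+\gamma_1\E z_t$, Markov's inequality and the Borel--Cantelli lemma give $\limsup t^{-1}\log z_t\le\log\gamma_1$.

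Choose $\delta$ with $\mu=(1-\delta)\gamma_1>1$. Lemma \ref{lma_compare}(a) gives $z_{t+1}\ge\mu z_t-R_t$, where the variables $R_t=\gamma_1\pi'm_t^-+\au r$ are IID and integrable. For $H>0$, let $t_0$ be the first $t\ge2$ with $N_{1,t-1}(\omega)\ge r+H/(\au\pi_1)$. This time is finite almost surely. Since $\lambda_{1,t_0-1}\ge\omega$, we have $z_{t_0}\ge H$, and hence
\[
z_{t_0+n}\ge\mu^n(H-Z),\qquad Z=\sum_{k\ge0}\mu^{-k-1}R_{t_0+k}.
\]
The variable $Z$ is finite and its law does not depend on $H$. Letting $H\to\infty$ shows that $\liminf t^{-1}\log z_t\ge\log\mu$ almost surely. Now let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm_general}}

\textbf{Part (a).} Put $1-\delta=\sqrt{1-\eps}$, $\vartheta=1/(1-\delta)$ and $M=2M_N(1-\eps)$. There is a node $j$ for which $x_n=F_{1-\eps}^n(M\ve_j)$ is never zero. Since $x_{n+1}\ne0$, the largest coordinate of $x_n$ is at least $1/\gamma_1$.

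Let $H=C\log N$, with $C$ so large that $H\ge2\au r$ and
\begin{equation}\label{choice_H}
N\sum_{n\ge0}\exp\{-\delta H\vartheta^n/(2\gamma_1)\}\le1/N .
\end{equation}
Put $k=\lceil r+HM/\au\rceil$, and let $t_0$ be the first $t\ge1$ with $N_{j,t-1}(\omega)\ge k$. Then $\Lambda_{t_0}\ge HM\ve_j$. The time $t_0$ is geometric, with success probability at least $e^{-\omega}\omega^k/k!$. By Lemma \ref{lma_skeleton}(d), $k\le CM\log N$ and $\log k\le C\log N$. Hence $t_0\le\exp\{CM(\log N)^2\}$ with probability at least $1-1/N$.

The Poisson processes with time indices $t_0,t_0+1,\dots$ are again independent with unit rate. By \eqref{noise_tail} and \eqref{choice_H}, with probability at least $1-1/N$ we have $m^-_{t_0+n}\le H\vartheta^n/(2\gamma_1)$ for all $n\ge0$. On this event, $\Lambda_{t_0+n}\ge H\vartheta^nx_n$ for all $n$. Indeed, if this holds at $n$, Lemma \ref{lma_compare}(a) gives
\[
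\Lambda_{t_0+n+1}\ge(1-\delta)H\vartheta^nQx_n-H\vartheta^{n+1}=H\vartheta^{n+1}\{(1-\eps)Qx_n-1\},
\]
and the left side is non-negative. Thus $\bar\lambda_{t_0+n}\ge H\vartheta^n/(\gamma_1N)$, and $\tau_N^*\le t_0+C\log N$. This proves (a).

\medskip
\noindent\textbf{Part (b).} Choose $\delta\in(0,1]$ with $(1+\delta)^4\le1+\eps$ and $(1+\delta)\gamma_2<1$. In this part write
\[
c=(1+\delta)^3,\quad P=cQ,\quad F=F_c,\quad\cK=\cK_c,\quad\Gamma=(1+\eps)\gamma_1,\quad\sigma=2(1+\delta)/\delta^2 .
\]
Claim \ref{clm_decay} shows that a large critical shock forces the influence of each single node to decay. Claim \ref{clm_typical} deduces that typical noise over the whole network is absorbed.

\begin{claim}\label{clm_decay}
If $n\ge1$ and $\Gamma^{2n}/(\Gamma-1)<M_N(1+\eps)$, then $\max_{i,j}(P^n)_{ij}\le\sqrt{2\Delta}\,(1+\delta)^{-n}$.
\end{claim}

\begin{proof}
Let $R=(1+\eps)Q$ and $M=\Gamma^{2n}/(\Gamma-1)$. If $(R^{2n})_{jj}\ge2$ for some $j$, Lemma \ref{lma_skeleton}(c) gives $F_{1+\eps}^{2n}(M\ve_j)\ge M\ve_j$. This orbit never reaches zero, contradicting $M<M_N(1+\eps)$. Since $d_i(R^n)_{ij}=d_j(R^n)_{ji}$, it follows that
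\[
2>(R^{2n})_{jj}\ge(R^n)_{ji}(R^n)_{ij}\ge(R^n)_{ij}^2/\Delta .
\]
Finally, $P\le R/(1+\delta)$ entrywise.
\end{proof}

\begin{claim}\label{clm_typical}
There are $b$ and $C$, depending only on $(\theta,\eps,\Delta)$, such that $M_N(1+\eps)\ge(\log N)^C$ implies
\[
\Prob\{\sigma(\eta+1-b)_+\in\cK\}\ge1/2
\]
for a vector $\eta$ of IID standard exponential variables.
\end{claim}

\begin{proof}
We use a sequence of decreasing shifts, as in sprinkling arguments in percolation. Put
\[
h_n=1+\frac1{n+1},\qquad X_n=F^n\big(\sigma(\eta+h_n-b)_+\big),\qquad
\rho_n=\frac{\sigma\sqrt{2\Delta}\,n(n+1)}{c_0(1+\delta)^n}.
\]
Choose $n_0$ such that $2\rho_n\le1/(4\Gamma)$ for all $n>n_0$. Then choose $b\ge2$ such that $\Gamma^{n_0}\sigma e^{2-b}\le1/(4\Gamma)$. Let $n_1$ be the least $n\ge1$ with $\rho_n\le1/\{2\log(4N)\}$. Since $n_1\le C\log\log N$, a sufficiently large exponent in the hypothesis makes Claim \ref{clm_decay} applicable for all $n\le n_1$.

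We prove by induction that
\begin{equation}\label{mean_induction}
\max_i\E X_{n,i}\le1/(4\Gamma),\qquad 0\le n\le n_1 .
\end{equation}
For $n\le n_0$ this follows directly from $F(x)\le Px$ and the choice of $b$. Suppose it holds at $n-1$, where $1\le n\le n_1$. Fix $i$ and define
\[
G(x)=\Big[PF^{n-1}\big(\sigma(x-b)_+\big)\Big]_i,
\]
so that $X_{n,i}=\{G(\eta+h_n)-1\}_+$. The function $G$ is non-decreasing. For $z\ge0$ we have $F(x+z)\le F(x)+Pz$, so Claim \ref{clm_decay} gives
\begin{equation}\label{lipschitz}
G(x+z)\le G(x)+\sigma\sqrt{2\Delta}\,(1+\delta)^{-n}\|z\|_1 .
\end{equation}
The induction hypothesis gives $\E G(\eta+h_{n-1})\le1/4$. Hence the set $\cA=\{a:G(a+h_{n-1})\le1/2\}$ has probability at least $1/2$. Apply Lemma \ref{lma_conc} with $h=h_{n-1}-h_n=1/\{n(n+1)\}$. Its conclusion reads $\eta+h_n\le a+h_{n-1}+z$, so \eqref{lipschitz} yields
\begin{equation}\label{one_step_tail}
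\Prob\{G(\eta+h_n)>1/2+u\}\le2e^{-u/\rho_n},\qquad u>0 .
\end{equation}
Thus $\E X_{n,i}\le2\rho_n$, which proves \eqref{mean_induction} for $n>n_0$ as well.

In particular, \eqref{one_step_tail} holds at $n=n_1$. Taking $u=1/2$ and summing over $i$ gives
\[
\Prob\{X_{n_1}\ne0\}\le2N\exp\{-1/(2\rho_{n_1})\}\le1/2 .
\]
Since $h_{n_1}>1$, the claim follows by monotonicity.
\end{proof}

We now complete the proof of (b). We may assume $M_N(1+\eps)\ge(\log N)^C$, because otherwise the stated bound exceeds one. Take $b$ from Claim \ref{clm_typical}, and $B$ and $r_1$ from Lemma \ref{lma_compare}(c). Put $r_0=\max\{r_1,B+\Delta/(\gamma_1-1)\}$. For $r\ge r_0$,
\begin{equation}\label{v_skeleton}
v_0=0,\qquad (1+\delta)v_{t+1}\le F(v_t+s_t).
\end{equation}

Apply Lemma \ref{lma_conc} to $\eta_t$, with $\cA=\{a:\sigma(a+1-b)_+\in\cK\}$, $h=1$ and $u=M_N(1+\eps)/\sigma$. Outside an event of probability $2\exp\{-c_0M_N(1+\eps)/\sigma\}$, we obtain $a\in\cA$ and $z\ge0$ such that
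\[
\frac{1+\delta}{\delta}s_t=\frac\sigma2(\eta_t-b)_+\le\frac12\sigma(a+1-b)_++\frac12\sigma z,
\qquad\|\sigma z\|_1<M_N(1+\eps)\le M_N(c).
\]
By Lemma \ref{lma_skeleton}(a), the left side belongs to $\cK$.

Suppose this happens for every $t<T$. If $(1+\delta)v_t\in\cK$, then convexity gives
\[
v_t+s_t=\frac1{1+\delta}\,(1+\delta)v_t+\frac\delta{1+\delta}\,\frac{1+\delta}{\delta}s_t\in\cK ,
\]
and \eqref{v_skeleton} gives $(1+\delta)v_{t+1}\in\cK$. Hence $v_t\in\cK$ for all $t\le T$. By Lemma \ref{lma_skeleton}(b), $\bar\lambda_t\le B+\bar v_t<r$ for these $t$. A union bound over $t<T$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm_regular}}

Let $Q_{\mathbb T}$ be the analogue of $Q$ on the infinite $d$-regular tree with root $o$. Write $p_L(k)$ for the entry of $Q_{\mathbb T}^L$ between two vertices at distance $k$. Let $(A_k)_{ij}$ be the number of non-backtracking walks of length $k$ from $i$ to $j$ in the network. Lifting walks to the tree gives
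\begin{equation}\label{lifting}
Q^L=\sum_{k=0}^Lp_L(k)A_k .
\end{equation}
Here $A_0=I_N$, and for $k\ge1$ the matrix $A_k$ is symmetric with row sums $dq^{k-1}$.

By \citet{kesten1959}, simple random walk on the tree has $\ell^2$ spectrum $[-2\sqrt q/d,2\sqrt q/d]$, and this interval is the support of its spectral measure at $o$. Therefore
\begin{equation}\label{kesten}
\|Q_{\mathbb T}\|_2=\chi(1/2),\qquad p_{2L}(0)^{1/(2L)}\to\chi(1/2).
\end{equation}
For $\kappa\in[1/2,1]$, put $f_\kappa(x)=q^{-\kappa|x|}$, where $|x|$ is the distance from $o$. Direct calculation gives
\begin{equation}\label{radial}
Q_{\mathbb T}f_\kappa\le\chi(\kappa)f_\kappa,\quad\text{with equality at every }x\ne o .
\end{equation}

\medskip
\noindent\textbf{Part (a).} By \eqref{kesten}, we can fix $\delta\in(0,1)$ and $L$ with $(1-\delta)^Lp_L(0)\ge2$. Put $\mu=[\min\{1,(1-\delta)\au\}]^L$. Iterating Lemma \ref{lma_compare}(a), keeping only the diagonal terms and using \eqref{lifting}, we get
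\[
\lambda_{i,t+L}\ge2\lambda_{it}-R_{it},\qquad\lambda_{i,t+l}\ge\mu\lambda_{it}-R_{it}\quad(0\le l<L).
\]
Here $R_{it}\ge0$ is the sum of the subtracted terms from the first $L$ iterations. It satisfies $\E R_{it}\le C$ and depends only on Poisson processes with time index at least $t$. With $Z_i=\sum_{k\ge0}2^{-k}R_{i,1+kL}$, it follows that
\[
\lambda_{i,1+kL+l}\ge2^k(\mu\lambda_{i1}-2Z_i),\qquad k\ge0,\quad0\le l<L .
\]
Given $\eps>0$, choose $H$ independent of $i$ and $N$ with $\Prob\{Z_i>H\}\le\eps$. The set
\[
U=\{i:N_{i0}(\omega)\ge r+(2H+1)/(\mu\au)\}
\]
is independent of $(Z_i)$, and $|U|/N$ converges in probability to a positive constant. By Markov's inequality, with probability at least $1-2\eps$ at least half of the nodes in $U$ have $Z_i\le H$. Each such node has $\lambda_{i,1+kL+l}\ge2^k$ for all $k$ and $l$. Hence $\tau_N^*$ is bounded by a constant with probability at least $1-2\eps-o(1)$.

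\medskip
\noindent\textbf{Part (b).} This follows from Theorem \ref{thm_general}(a) and the next claim, applied with an exponent slightly smaller than the one in the theorem.

\begin{claim}\label{clm_shock}
For every $\kappa\in(\kappa_*,1)$ there is $c\in(1/\gamma_1,1)$ such that $M_N(c)\le CN^\kappa$ on all $d$-regular networks.
\end{claim}

\begin{proof}
Choose $\kappa'\in(\kappa_*,\kappa)$ and put $c=1/\chi(\kappa')$. Since $\kappa'>1/2$, we have $f_{\kappa'}\in\ell^2$ and $\|cQ_{\mathbb T}\|_2<1$. By \eqref{radial}, $(I-cQ_{\mathbb T})f_{\kappa'}$ vanishes outside $o$ and is at most $1$ at $o$. Inverting by the Neumann series gives
\[
\sum_{L\ge0}c^Lp_L(k)\ge q^{-\kappa'k},\qquad k\ge1 .
\]
As $c^Lp_L(k)\le\{c\chi(1/2)\}^L$, the terms with $L>Ck$ contribute at most $q^{-\kappa'k}/2$ when $C$ is large. Some $L\le Ck$ therefore satisfies $c^Lp_L(k)\ge q^{-\kappa'k}/\{2(Ck+1)\}$. For large $k$ this is at least $2q^{-\kappa k}$. Fix such $k$ and $L$. By \eqref{lifting} and Lemma \ref{lma_skeleton}(c),
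\begin{equation}\label{block}
F_c^L(x)\ge\big(2q^{-\kappa k}A_kx-H\big)_+,\qquad H=(c\gamma_1)^L/(c\gamma_1-1).
\end{equation}

Let $J$ be the least integer with $q^{kJ}\ge N$, and put $M=Hq^{\kappa kJ}\le CN^\kappa$. The non-zero entries of $A_k^j\ve_1$ are at least one. Induction in \eqref{block} therefore gives
\[
F_c^{jL}(M\ve_1)\ge Hq^{\kappa k(J-j)}A_k^j\ve_1,\qquad0\le j\le J .
\]
At $j=J$, the average of the right side is at least $Hq^{kJ}/N\ge1/(c\gamma_1-1)$. By Lemma \ref{lma_skeleton}(a) and (b) with $\Delta=1$, we conclude that $M\ve_1\notin\cK_c$.
\end{proof}

\noindent\textbf{Part (c).} For vectors write $|x|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$, and for matrices let $\|\cdot\|_p$ be the induced operator norm. Since $W$ is doubly stochastic, $\|Q\|_p\le\gamma_1$. Also $Q\Pi x=\gamma_1\bar x\vone_N$ and $\bar x\le|x|_p$.

\begin{claim}\label{clm_lp}
Fix $L$ and $\kappa\in[1/2,1]$, and put $p=1/\kappa$. Under Assumption \ref{ass_gap}, for all sufficiently large $N$,
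\[
\|Q^L(I_N-\Pi)\|_p\le3(L+1)^2\chi(\kappa)^L .
\]
\end{claim}

\begin{proof}
We have $A_1=A$, $A_2=A^2-dI_N$ and $A_{k+1}=AA_k-qA_{k-1}$ for $k\ge2$. It follows that
\[
A_k=q^{k/2}\big(U_k-q^{-1}U_{k-2}\big)\big(A/(2\sqrt q)\big),
\]
where $U_k$ is the Chebyshev polynomial of the second kind and we set $U_{-1}=U_{-2}=0$. On $[-1,1]$ we have $|U_k|\le k+1$ for $k\ge0$. Assumption \ref{ass_gap} and continuity give $\|A_k(I_N-\Pi)\|_2\le3(k+1)q^{k/2}$ for all $k\le L$ and large $N$. The column sums give $\|A_k(I_N-\Pi)\|_1\le3q^k$. By Riesz--Thorin interpolation,
\[
\|A_k(I_N-\Pi)\|_p\le3(k+1)q^{\kappa k}.
\]
The indicator of $o$ is at most $f_\kappa$, so \eqref{radial} implies $p_L(k)\le\chi(\kappa)^Lq^{-\kappa k}$. Substitute both bounds in \eqref{lifting}.
\end{proof}

In view of part (b), the following claim completes the proof.

\begin{claim}\label{clm_lower}
There is $r_0=r_0(\theta,d)$ with the following property. For each $r\ge r_0$ and $\kappa\in(1/2,\kappa_*)$ there is $C$ such that $\Prob\{\tau_N\le T\}\le4T\exp(-N^\kappa/C)$ for all sufficiently large $N$ and all $T\ge1$.
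\end{claim}

\begin{proof}
\emph{Step 1: choice of $r_0$.} Fix $\delta\in(0,1]$ and $\varrho<1$ such that $(1+\delta)\gamma_2<1$ and $c_1\chi(1/2)<\varrho$, where $c_1=(1+\delta)^2$. For large $N$,
\begin{equation}\label{l2_contraction}
\|c_1Q(I_N-\Pi)\|_2\le\varrho .
\end{equation}
Put $R=1/(c_1\gamma_1)$ and $\zeta_1=(1-\varrho)R/2$. Choose $b$ with $\E(\eta_{it}+1-b)_+^2\le\delta^2\zeta_1^2/2$. Take $B$ and $r_1$ from Lemma \ref{lma_compare}(c), and put $r_0=\max\{r_1,B+3\}$. None of these choices depends on $\kappa$.

\emph{Step 2: a finer comparison for large values.} Now fix $\kappa$ and put $p=1/\kappa\in(1,2)$. Choose $\delta'\in(0,\delta]$ such that $c_2=1+\delta'$ satisfies $c_2\chi(\kappa)<1$. By Claim \ref{clm_lp}, there is $L$ such that, for large $N$,
\begin{equation}\label{lp_contraction}
\|(c_2Q)^L(I_N-\Pi)\|_p\le1/2 .
\end{equation}
Let $\eta_{it}'$ be the exponential variables associated with $\delta'$. They need not be independent of the $\eta_{it}$. For a number $b'\ge1$ to be chosen in Step 4, put
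\[
s_t'=\frac{(\eta_t'-b')_+}{\delta'},\qquad
H=\omega+4+\gamma_1\Big(2B+\frac{b'}{\delta'}\Big),\qquad
\zeta_2=\frac{\{2\E(\eta_{it}'+1-b')_+^p\}^{1/p}}{\delta'} .
\]
As $b'\to\infty$, $H$ grows linearly and $\zeta_2$ decays exponentially. Apply Lemma \ref{lma_compare}(c) with $(\delta,b)$, and Lemma \ref{lma_compare}(b) with $(\delta',b')$ and the same $B$. Together they give
\begin{equation}\label{v_two_scale}
v_{t+1}\le\big\{g\big(Q(v_t+s_t+s_t')\big)-2\big\}_+,\qquad g(u)=\min\{c_1u,\;c_2u+H\}.
\end{equation}
The function $g$ is non-decreasing and $c_1$-Lipschitz. Since $H\ge4\ge c_1$, considering $u\le1$ and $u>1$ separately shows that $g(u)\le c_2u+Hu^{p/2}$. Hence
\begin{equation}\label{g_split}
g(u+u')\le c_2u+Hu^{p/2}+c_1u',\qquad u,u'\ge0 .
\end{equation}

\emph{Step 3: decomposition of the noise.} By Markov's inequality, each of the sets
\[
\{a:|(a+1-b)_+/\delta|_2\le\zeta_1\},\qquad\{a':|(a'+1-b')_+/\delta'|_p\le\zeta_2\}
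\]
has probability at least $1/2$ under the product exponential law. Apply Lemma \ref{lma_conc} to $\eta_t$ and to $\eta_t'$, with these sets, $h=1$ and $u=\delta'\zeta_2N^\kappa/2$. Outside an event of probability $4e^{-c_0u}$ we obtain pairs $(a,z)$ and $(a',z')$. Put
\[
\varphi_t=\frac{(a+1-b)_+}{\delta},\qquad\varphi_t'=\frac{(a'+1-b')_++z+z'}{\delta'} .
\]
Since $|z|_p\le N^{-\kappa}\|z\|_1$, and likewise for $z'$,
\begin{equation}\label{noise_split}
s_t+s_t'\le\varphi_t+\varphi_t',\qquad|\varphi_t|_2\le\zeta_1,\qquad|\varphi_t'|_p\le2\zeta_2 .
\end{equation}
By a union bound, it remains to show that $\tau_N>T$ whenever \eqref{noise_split} holds for all $t<T$. This is a deterministic statement. Define $x_0=w_0=0$ and
\begin{align*}
x_{t+1}&=\{c_2Q(x_t+\varphi_t')-1\}_+,\\
w_{t+1}&=\{c_1Q(w_t+\varphi_t)-1\}_++H\{Q(x_t+\varphi_t')\}^{p/2}.
\end{align*}
By \eqref{v_two_scale}--\eqref{noise_split} and induction, $v_t\le x_t+w_t$ for $t\le T$.

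\emph{Step 4: the $\ell^p$ component.} Put $\Gamma=c_2\gamma_1$ and $C_1=2L\Gamma^L$. Dropping the subtraction of $1$ in all but the last step gives, for $1\le l\le L$ and $t+l\le T$,
\begin{equation}\label{x_block}
|x_{t+l}|_p\le\big|\{(c_2Q)^lx_t-1\}_+\big|_p+C_1\zeta_2 .
\end{equation}
Put $C_2=\gamma_1\{(2\Gamma^L+1)C_1+2\}$, which does not depend on $b'$. Choose $b'$ so large that
\[
C_2\zeta_2\le1,\qquad H(C_2\zeta_2)^{p/2}\le\zeta_1 .
\]
Suppose $|x_t|_p\le2C_1\zeta_2$. Then $(c_2Q)^L\Pi x_t=\Gamma^L\bar x_t\vone_N\le\vone_N$, so
\[
\{(c_2Q)^Lx_t-1\}_+\le\{(c_2Q)^L(I_N-\Pi)x_t\}_+ .
\]
By \eqref{lp_contraction} and \eqref{x_block}, $|x_{t+L}|_p\le2C_1\zeta_2$. This bound therefore holds at all multiples of $L$ up to $T$. At intermediate times, \eqref{x_block} gives $|x_t|_p\le(2\Gamma^L+1)C_1\zeta_2$. Thus $|x_t|_p\le1$ for $t\le T$, and for $t<T$,
\begin{equation}\label{source_small}
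\big|H\{Q(x_t+\varphi_t')\}^{p/2}\big|_2=H\,|Q(x_t+\varphi_t')|_p^{p/2}\le H(C_2\zeta_2)^{p/2}\le\zeta_1 .
\end{equation}

\emph{Step 5: the $\ell^2$ component.} Suppose $|w_t|_2\le R-\zeta_1$, as is true at $t=0$. Then $|w_t+\varphi_t|_2\le R$, so $c_1Q\Pi(w_t+\varphi_t)\le\vone_N$. By \eqref{l2_contraction} and \eqref{source_small},
\[
|w_{t+1}|_2\le\varrho R+\zeta_1=R-\zeta_1 .
\]
Hence $|w_t|_2\le R<1$ for all $t\le T$. We conclude that
\[
\bar\lambda_t\le B+|x_t|_p+|w_t|_2\le B+2<r,\qquad t\le T,
\]
which proves the claim and Theorem \ref{thm_regular}.
\end{proof}

\end{document}
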